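# Decorrelation or Condensation: Inhibitory Plasticity in Balanced Networks with Heterogeneous Interneurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homeostatic inhibitory plasticity in balanced networks has been reported to have a manifold of equilibrium weights, and to be only mildly affected by correlations. Which of these equilibria survive when the input is correlated? We address this question for the time-averaged rule, synapse by synapse. Suppose that $n$ interneurons respond heterogeneously to a few shared modes and are otherwise weakly correlated. We prove that, at equilibrium, an excitatory cell of bounded variance that keeps order $n$ inhibitory synapses has shared variance $O(1/n)$. Suppose next that the interneurons apply shifted copies of an analytic sigmoid to a common input. Under boundedness and regularity assumptions, every balanced equilibrium with fluctuating input then concentrates its inhibition on $o(n)$ interneurons, however small the fixed amplitude of the fluctuations. Finally, we solve a reduced linear recurrent model. For large $n$, its weights converge to a single equilibrium from every positive initial condition with net negative feedback. This equilibrium has a sharp transition between a decorrelated and a condensed phase, at a threshold that does not depend on the strength of the input correlations.

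## I. Introduction

Cortical neurons receive large excitatory and inhibitory currents that nearly cancel. Models of this balance produce asynchronous activity when their inputs are independent [1,2], and correlated activity when their inputs share fluctuations [3]. Inhibitory spike-timing dependent plasticity (STDP) can establish balance by steering each excitatory cell toward a target rate [4].

Akil, Rosenbaum and Josić [5] developed a theory of mean synaptic weights in such networks. They found that covariances contribute much less than rates to the drift of the mean weight. They also found that heterogeneous inhibitory rates produce a manifold of equilibria, distinguished by a covariance between weights and rates. They measured this covariance numerically and left its calculation open.

These two findings raise a question when taken together. The rate term of the rule vanishes on the manifold, so the small covariance term is the only force acting there. Where does it take the weights? Can a correlated balanced network with ordinary, dense inhibition be at rest at all?

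We give three answers.

1. For any neuron model with heterogeneous interneurons and weakly correlated residual activity, a cell's shared variance is bounded in terms of the number of inhibitory synapses it keeps (Theorem 1).
2. For regular balanced states with analytic sigmoidal interneurons driven by a common fluctuating input, dense equilibria are impossible in large networks (Theorem 2).
3. In a reduced linear model we prove convergence, locate the transition between decorrelation and condensation, and show that the first bound is sharp (Theorem 3). For equal gains in the decorrelated phase, we obtain the weight–rate covariance in closed form.

## II. Materials and Methods

### II.1. The plasticity rule

There are $N_e$ excitatory cells, indexed by $j$, and $n$ interneurons, indexed by $k$. Both numbers are proportional to the network size $N$. The weight from $k$ to $j$ is $J_{jk}=-\sqrt N\,w_{jk}$, with $w_{jk}\ge0$. The classical scaling $J_{jk}=O(N^{-1/2})$ thus means $w_{jk}=O(1/n)$. The other connections are fixed, and their mean-field weights have magnitudes $w_{ee},w_{ie},w_{ii},w_{ex},w_{ix}>0$.

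Let $K_u$ denote causal convolution with $u^{-1}e^{-t/u}$. We write $K$ for the filter with the STDP time constant $\tau$, and $K_e,K_i,K_x$ for the synaptic filters. A spike train $S$ has smoothed activity $y=KS$ and eligibility trace $x=\tau y$. The rule in Eq. (9) of [5], with target rate $\rho>0$, is

$$\dot w_{jk}=\eta\,w_{jk}\big[(x_j-2\tau\rho)S_k+x_kS_j\big].$$

As in [5,6], we average over stationary activity at frozen weights. We assume finite second moments and no simultaneous spikes. Write $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|^2=\langle X,X\rangle$. Bars denote population averages. Along every trajectory,

$$\frac{d}{dt}(x_jx_k)=-\frac2\tau x_jx_k+x_jS_k+x_kS_j .$$

The left side has mean zero, so the averaged rule is exactly

$$\dot w_{jk}=2\tau\eta\,w_{jk}F_{jk},\qquad F_{jk}=\langle y_j-\rho,\,y_k\rangle=(r_j-\rho)r_k+\operatorname{cov}(y_j,y_k).\tag{1}$$

An *equilibrium* satisfies $w_{jk}F_{jk}=0$ for all $j,k$. Without the covariance this is one condition per excitatory cell. With it, there is one condition per surviving synapse.

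We will split $y_k$ into a shared part and a residual $\xi_k$, and let $\Lambda$ be a constant such that $\|\sum_kc_k\xi_k\|^2\le\Lambda\sum_kc_k^2$ for all real $c_k$. By duality,

$$\sum_k\langle X,\xi_k\rangle^2\le\Lambda\|X\|^2\quad\text{for every }X.\tag{2}$$

The residuals are *weakly correlated* if $\Lambda$ stays bounded as $N$ grows.

### II.2. Balanced states with nonlinear interneurons

For Theorem 2 we consider jointly stationary states, indexed by $N\to\infty$, with the following properties.

**(A1) Interneurons.** We have $y_k=K\phi(h+\theta_k)+\xi_k$, with a common input $h(t)$ and weakly correlated residuals. The excitabilities $\theta_k$ lie in a fixed compact interval, and their empirical distribution $\mu_N$ converges to a law $\mu$ without atoms. The function $\phi$ is nondecreasing and nonconstant, satisfies $\phi(-\infty)=0$, and has a bounded analytic extension to a strip around the real axis.

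**(A2) Regularity.** The quantities $\|h\|$, $\|y_j\|$ and $\sum_kw_{jk}$ are uniformly bounded, and $\max_{j,k}w_{jk}\to0$. Also, $\sup_N\|h(t)-h(0)\|\to0$ as $t\to0$.

**(A3) Balance.** We have $w_{ex}w_{ie}\ne w_{ee}w_{ix}$, and net inputs are $o(\sqrt N)$. Precisely, in mean square and uniformly in $j$,

$$\begin{aligned}
w_{ex}K_xR+w_{ee}K_e\bar S_e-\textstyle\sum_kw_{jk}K_iS_k&\to0,\\
w_{ix}K_xR+w_{ie}K_e\bar S_e-w_{ii}K_i\bar S_i&\to0.
\end{aligned}$$

**(A4) Correlated input.** The external rate $R(t)\ge0$ is bounded, and its law does not depend on $N$. Its paths are $C^1$, and are nonconstant with positive probability.

The logistic function and the Gaussian distribution function are admissible choices of $\phi$. For Poisson interneurons with stochastic intensity $\phi(h+\theta_k)$, the residuals are integrals against orthogonal martingales. We may then take $\Lambda=\phi(\infty)/2\tau$, even though $h$ depends on the network's own spikes. No model of the excitatory cells is needed.

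### II.3. A reduced linear model

To follow the dynamics we define a linear response model with instantaneous synapses. All excitatory cells have the same list of $n$ presynaptic cell types and the same weights $w_k$. Private noise has fixed variance and does not enter population averages, as in the usual mean-field treatment of sparse connectivity.

Let $r_x$ be the mean external rate. At the target rate, the excitatory drive to an excitatory cell is $D=w_{ex}r_x+w_{ee}\rho$, and the mean inhibitory rate is $\bar r=(w_{ix}r_x+w_{ie}\rho)/w_{ii}$. Set

$$a=\frac{w_{ee}\rho}{D},\qquad b=\frac{w_{ie}\rho}{w_{ii}\bar r},\qquad \Theta=\frac{1-a}{1-b}.$$

Thus $\Theta$ is the ratio of the feedforward fractions of excitation in the two populations. We assume the classical balance inequality $w_{ex}/w_{ix}>w_{ee}/w_{ie}$ [1]. It is equivalent to $a<b$, and to $\Theta>1$.

The external rate is $r_x[1+\varepsilon z/(1-b)]$, where $z$ has mean zero and variance one. Thus $\varepsilon^2$ measures the input correlation. The population rates are $\rho(1+U)$ and $\bar r(1+H)$, with $U=U_0+U_1z$ and $H=H_0+H_1z$. Balance of the input to interneurons gives $H=\varepsilon z+bU$.

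Interneuron $k$ has baseline rate $r_k$ and relative *modulation depth* $s_k$:

$$y_k=r_k(1+s_kH)+\xi_k .$$

The $\xi_k$ are centered and uncorrelated with $z$ and with each other. They have Poisson-like variances $\sigma^2\bar r\,r_k$. The $r_k$ average to $\bar r$. We write $\langle u\rangle_r=\sum_kr_ku_k/(n\bar r)$ for rate-weighted averages, so that $\langle s\rangle_r=1$.

Normalize the weights by $w_k=f_kD/(n\bar r)$, and put $M=\langle f\rangle_r$ and $G=\langle sf\rangle_r$. An excitatory cell responds as

$$\frac{y_j}{\rho}=1+\lambda\Big[1+\Theta\varepsilon z+aU-\frac1D\sum_kw_ky_k\Big]+\zeta_j,$$

where $\zeta_j$ is independent centered noise of bounded variance. The classical scaling of the gain is $\lambda\asymp\sqrt n$. Set $\tilde a=a-1/\lambda$. The shared part of $y_j$ must equal $\rho(1+U)$, so

$$M+GH=1+\Theta\varepsilon z+\tilde aU.\tag{3}$$

Write $\Delta_q=bq-\tilde a$ and $\Delta=\Delta_G$. We work in the region $\Delta>0$, where the net feedback is negative. Solving Eq. (3) gives

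$$U_0=\frac{1-M}{\Delta},\quad U_1=\frac{\varepsilon(\Theta-G)}{\Delta},\quad H_1=\frac{\varepsilon\Delta_\Theta}{\Delta},\quad \Gamma:=\langle U,H\rangle=bU_0^2+U_1H_1.\tag{4}$$

Substituting in Eq. (1) and rescaling time, we obtain

$$\dot f_k=r_kf_k\psi_k,\qquad \psi_k=U_0+s_k\Gamma-\delta f_k,\qquad \delta=\lambda\sigma^2/n.\tag{5}$$

The term $-\delta f_k$ is the covariance that a synapse creates by inhibiting its own target. If both sources of covariance are dropped ($\varepsilon=\delta=0$), every point with $M=1$ is an equilibrium. This hyperplane is the model's version of the manifold in [5].

## III. Results

We first derive a constraint on equilibria that does not depend on the neuron model. We then show that nonlinear interneurons exclude dense equilibria, and finally solve the reduced model.

### III.1. Dense inhibition and shared variability exclude each other

Consider any stationary spiking network. Choose centered orthonormal random variables $\mathbf z=(z_1,\dots,z_d)$, for instance the leading principal components of its activity. Orthogonal projection onto the span of $1$ and $\mathbf z$ gives

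$$y_k=r_k(1+\mathbf s_k\cdot\mathbf z)+\xi_k,\qquad y_j=r_j+\mathbf v_j\cdot\mathbf z+\xi_j .$$

The *shared variance* of cell $j$ is $|\mathbf v_j|^2$. We call the interneurons *$(A,B)$-heterogeneous* if every slab of width $u$ in $\mathbb R^d$ contains at most $Anu+B$ of the vectors $\mathbf s_k$.

**Theorem 1.** *Suppose the interneurons are $(A,B)$-heterogeneous, with rates at least $r_{\min}>0$. If cell $j$ has $m\ge4B$ nonzero inhibitory weights at an equilibrium of Eq. (1), then*

$$m^3\,|\mathbf v_j|^2\le\frac{128A^2\Lambda}{r_{\min}^2}\;n^2\operatorname{Var}(\xi_j).\tag{6}$$

*Proof.* Assume $\mathbf v_j\neq0$. For each surviving synapse, $F_{jk}=0$ reads

$$r_k(r_j-\rho+\mathbf v_j\cdot\mathbf s_k)=-\langle\xi_j,\xi_k\rangle.$$

By Eq. (2), the squares of these numbers sum to at most $\Lambda\operatorname{Var}(\xi_j)$. The condition $|r_j-\rho+\mathbf v_j\cdot\mathbf s|\le|\mathbf v_j|m/(8An)$ defines a slab of width $m/(4An)$. This slab contains at most $m/4+B\le m/2$ of the $\mathbf s_k$. The sum of squares is therefore at least $(m/2)\,r_{\min}^2|\mathbf v_j|^2m^2/(8An)^2$. ∎

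Suppose that $A$, $\Lambda$, $1/r_{\min}$ and $\operatorname{Var}(\xi_j)$ are bounded, and that $B=O(\sqrt n)$. A cell that keeps a fixed fraction of the $n$ possible synapses then has shared variance $O(1/n)$, the scaling of the asynchronous state [2]. A cell with shared variance of order one keeps only $O(n^{2/3})$ synapses.

### III.2. Nonlinear interneurons force condensation

Let $\nu_j=\sum_kw_{jk}\delta_{\theta_k}$ describe how the inhibition of cell $j$ is distributed over interneuron excitabilities.

**Theorem 2.** *Assume (A1)–(A4). Suppose the weights are at equilibrium or, more generally, that*

$$\max_j\sum_kw_{jk}|F_{jk}|\to0.\tag{7}$$

*Then every subsequence has a further subsequence along which the following hold.*

1. *The measures $\nu_j$ converge weakly, uniformly in $j$, to a single nonzero measure with finite support.*
2. *One set of $o(n)$ interneurons supplies all but $o(1)$ of the total inhibitory weight of every excitatory cell, and $n\min_j\sum_kw_{jk}^2\to\infty$.*
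3. *The excitatory population remains correlated: $\liminf\operatorname{Var}(\bar y_e)>0$.*

*In particular, if (A1)–(A4) hold with $J_{jk}=O(N^{-1/2})$, then the speed of weight change in Eq. (7) stays bounded away from zero for large $N$.*

The proof is in Appendix A. Its idea is simplest when the synaptic time constants are equal. If infinitely many excitabilities were represented, Eq. (1) and analyticity would force the excitatory population rate to equal $\rho$ at all times. Balance would then require a signed mixture of the curves $\phi(h+\theta)$ to equal a nonzero constant over a range of $h$. This is impossible, because such a mixture is analytic and vanishes as $h\to-\infty$. The size of the range does not matter, so arbitrarily weak fluctuations suffice.

### III.3. Convergence and a phase transition in the linear model

Affine response curves can add up to a constant, so the linear model allows both outcomes of Theorem 1.

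Fix the mean-field parameters and $\varepsilon,\sigma>0$. Let $n\to\infty$ with $\lambda\to\infty$ and $\lambda/n\to0$. Assume that the ratios $r_k/\bar r$ are bounded above and away from zero, and that $s_k\in[s_-,s_+]$ with $s_->0$. Assume also that the rate-weighted distribution function of the $s_k$ is uniformly within $O(n^{-1/2})$ of that of a law $\pi$, whose density is bounded above and away from zero on $[s_-,s_+]$.

**Theorem 3.** *Under these assumptions, for all large $n$, Eq. (5) has an equilibrium of the form*

$$f_k^*\propto(s_k-c)_+$$

*that attracts every solution starting with all $f_k>0$ and $\Delta>0$. The number $m$ of surviving synapses and the normalized excitatory covariance $U_1^2$ at this equilibrium have the following orders.*

| Phase | $m$ | $U_1^2$ | $(m,\,U_1^2)$ when $\lambda\asymp\sqrt n$ |
|---|---|---|---|
| Decorrelated, $s_+>\Theta$ | $n$ | $\delta^2$ | $(n,\ n^{-1})$ |
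| Critical, $s_+=\Theta$ | $n\delta^{1/3}$ | $\delta^{2/3}$ | $(n^{5/6},\ n^{-1/3})$ |
| Condensed, $s_+<\Theta$ | $n\delta^{1/2}$ | $1$ | $(n^{3/4},\ 1)$ |

*In the decorrelated phase, $M\to1$, $G\to\Theta$, and $c$ tends to the unique solution $c_*<s_+$ of*

$$\int s\,(s-c_*)_+\,d\pi=\Theta\int(s-c_*)_+\,d\pi.\tag{8}$$

*In the condensed phase,*

$$U_1\to\frac{\varepsilon\,(\Theta-s_+)(bs_+-a)}{(bs_+-a)^2+\varepsilon^2s_+^2(b\Theta-a)^2}.\tag{9}$$

The proof is in Appendix B. To cancel its shared input, an excitatory cell needs inhibition that is modulated $\Theta$ times as deeply as the inhibitory population. If some interneurons exceed this depth, plasticity finds a mixture that achieves it. Otherwise the weights accumulate on the most deeply modulated cells. Neither the threshold nor Eq. (8) involves $\varepsilon$.

Theorem 3 also shows that Theorem 1 is sharp (Appendix B.4). When $\lambda\asymp\sqrt n$, the two sides of Eq. (6) have the same order in all three phases. When $\lambda\asymp n^{1/3}$, the condensed phase has bounded variance and $m\asymp n^{2/3}$.

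### III.4. The covariance between weights and rates

**Corollary.** *In the decorrelated phase of Theorem 3, suppose the interneurons have equal gains, so that $s_k=\bar r/r_k$. Then*

$$\sum_kw_k\to\frac{w_{ex}w_{ii}}{w_{ix}},\qquad \sum_k(w_k-\bar w)(r_k-\bar r)\to-\rho\,\frac{w_{ex}w_{ie}-w_{ee}w_{ix}}{w_{ix}}.$$

*Proof.* Equal gains give $\frac1n\sum_kf_k=G$. The two sums therefore equal $DG/\bar r$ and $D(M-G)$. Now use $M\to1$, $G\to\Theta$ and $D\Theta=w_{ex}w_{ii}\bar r/w_{ix}$. ∎

The second limit is, in this model, the correction term in Eq. (10) of [5], written for weight magnitudes. It does not depend on the initial weights, the distribution of rates, or $\varepsilon>0$. It is negative because the slowest interneurons acquire the strongest synapses.

The first limit places the mean inhibitory weight exactly on the boundary $w_{ei}/w_{ii}=w_{ex}/w_{ix}$ of the classical balanced region. There the uncorrected mean-field formula predicts silent excitatory cells. Their entire firing rate $\rho$ is thus accounted for by the weight–rate covariance.

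## IV. Discussion

Our results are consistent with the finding in [5] that covariances contribute little to the drift. On the hyperplane $M=1$, the drift in Eq. (5) is only $O(\varepsilon^2+\delta)$ for bounded weights and $\Delta$ away from zero. It nevertheless determines the final weights. This suggests that a manifold seen in finite simulations may consist of slow transients.

Gilson et al. [7] showed that rate terms in STDP can stabilize mean activity while correlations select among individual weights. Festa et al. [8] recently showed how the shape of an inhibitory STDP window selects reciprocal or lateral motifs. Our results add constraints on the equilibria of large balanced networks, including one that is independent of the neuron model.

It is known that plastic inhibition can balance and decorrelate excitatory cells [4,9–11]. The closest precedent for our weight profile is due to Seung [12]. He obtained threshold-linear inhibitory weights, and conditions on the number of surviving connections, for a rule with explicit decay and competition terms. The rule studied here has no such terms. Its competition arises from balance and spiking noise, which also determine the threshold and the exponents.

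Two of our tools come from population biology. Gyllenberg and Meszéna [13] used analyticity to exclude the coexistence of a continuum of types. Our Lyapunov function is the classical one for Lotka–Volterra systems [14]. The additional work here is to exclude the degenerate case using the balance equations, and to control the recurrent feedback.

The results have several limitations:

- All three theorems concern the averaged rule.
- Theorem 2 constrains balanced equilibria but does not prove convergence to one. Its common-input assumption is an idealization of the randomly connected integrate-and-fire networks in [5].
- The linear model is not derived as a limit of spiking networks. With $\lambda\asymp\sqrt n$, its private variance grows like $n^{1/4}$ in the condensed phase, so the exponent $3/4$ is specific to linear response. Under the hypotheses following Theorem 1, correlated cells of bounded variance must condense further.

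For nonlinear interneurons and weak fluctuations, we expect the decorrelated phase to describe intermediate network sizes, but we have not proved this.

## V. Conclusion

When interneurons respond heterogeneously to shared input, one adjustment of the firing rate cannot satisfy the equilibrium conditions of all their synapses. Under the assumptions above, inhibitory STDP can come to rest only by removing the shared fluctuations from excitatory cells or by concentrating inhibition on a vanishing fraction of interneurons. In the linear model, the choice depends only on whether the largest modulation depth exceeds $\Theta$.

## References

1. C. van Vreeswijk and H. Sompolinsky, Neural Comput. 10, 1321 (1998).
2. A. Renart et al., Science 327, 587 (2010).
3. C. Baker, C. Ebsch, I. Lampl and R. Rosenbaum, Phys. Rev. E 99, 052414 (2019).
4. T. P. Vogels, H. Sprekeler, F. Zenke, C. Clopath and W. Gerstner, Science 334, 1569 (2011).
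5. A. E. Akil, R. Rosenbaum and K. Josić, *Synaptic Plasticity in Correlated Balanced Networks*, arXiv:2004.12453 (2020).
6. R. Kempter, W. Gerstner and J. L. van Hemmen, Phys. Rev. E 59, 4498 (1999).
7. M. Gilson, A. N. Burkitt, D. B. Grayden, D. A. Thomas and J. L. van Hemmen, Biol. Cybern. 101, 81 and 427 (2009).
8. D. Festa, C. Cusseddu and J. Gjorgjieva, eLife 15, RP111666 (2026).
9. P. Földiák, Biol. Cybern. 64, 165 (1990).
10. Y. Luz and M. Shamir, PLoS Comput. Biol. 8, e1002334 (2012).
11. P. D. King, J. Zylberberg and M. R. DeWeese, J. Neurosci. 33, 5475 (2013).
12. H. S. Seung, arXiv:1812.11581.
13. M. Gyllenberg and G. Meszéna, J. Math. Biol. 50, 133 (2005).
14. B. S. Goh, Am. Nat. 111, 135 (1977).

## Appendix A: Proof of Theorem 2

### A.1. Filters

Comparing transfer functions gives

$$K_uK_{u'}^{-1}=\frac{u'}u+\Big(1-\frac{u'}u\Big)K_u.$$

This operator is bounded on stationary processes and fixes constants. Since $0\le\langle X,K_uX\rangle\le\|X\|^2$, the filter $Q=K_eK_i^{-1}$ satisfies

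$$\langle X,QX\rangle\ge\min(1,\tau_i/\tau_e)\,\|X\|^2,\tag{10}$$

where $\tau_e,\tau_i$ are the synaptic time constants.

**Lemma A.** *Let $X_N$ be stationary and bounded in mean square, with $\sup_N\|X_N(t)-X_N(0)\|\to0$ as $t\to0$. If $\|KX_N\|\to0$, then $\|X_N\|\to0$.*

*Proof.* For fixed $u$, we have $K_uX_N=(K_uK^{-1})KX_N\to0$. Also,

$$\|X_N-K_uX_N\|\le\int_0^\infty u^{-1}e^{-t/u}\|X_N(0)-X_N(-t)\|\,dt,$$

which tends to zero with $u$, uniformly in $N$. ∎

### A.2. Consequences of balance

For a finite signed measure $\beta$ on the interval of excitabilities, let $\Phi_\beta(x)=\int\phi(x+\theta)\,\beta(d\theta)$. This function is bounded, Lipschitz and analytic, and it vanishes at $-\infty$. The functions $\phi(x+\cdot)$ are uniformly bounded and uniformly Lipschitz. Weak convergence of measures of bounded total variation therefore implies uniform convergence of the corresponding $\Phi$.

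Pass to a subsequence along which $\nu_1\to\nu$ and the law of $h(0)$ converges to a law $P$. Apply $KK_i^{-1}$ to (A3). The residuals disappear, because $\|\sum_kw_{jk}\xi_k\|^2\le\Lambda\sum_kw_{jk}^2\to0$ and $\|\bar\xi\|^2\le\Lambda/n$. With $\tilde R=K_xK_i^{-1}R$, we obtain

$$\begin{aligned}
w_{ex}K\tilde R+w_{ee}Q\bar y_e&=K\Phi_{\nu_j}(h)+o(1),\\
w_{ix}K\tilde R+w_{ie}Q\bar y_e&=w_{ii}K\Phi_\mu(h)+o(1).
\end{aligned}\tag{11}$$

Taking expectations in the first line shows that $\nu\ne0$. The coefficient matrix is invertible, so there are linear combinations $\beta_e,\beta_x$ of $\nu$ and $\mu$ such that

$$Q\bar y_e=K\Phi_{\beta_e}(h)+o(1),\qquad K\tilde R=K\Phi_{\beta_x}(h)+o(1).\tag{12}$$

By Lemma A, $\tilde R-\Phi_{\beta_x}(h)\to0$. The law of $\tilde R(0)$ is thus the image of $P$ under $\Phi_{\beta_x}$.

The paths of $\tilde R$ are $C^1$. They are nonconstant with positive probability, because $R=K_iK_x^{-1}\tilde R$. A nonconstant $C^1$ path is strictly monotone on some interval, so it spends positive time outside any countable set. By stationarity, the law of $\tilde R(0)$ is not carried by a countable set. Hence neither is $P$.

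**Lemma B.** *If $K\Phi_\beta(h)$ converges in mean square to a constant $C$, then $C=0$ and $\beta=0$.*

*Proof.* Lemma A gives $\Phi_\beta=C$ almost everywhere for $P$, and hence on an uncountable set. By analyticity $\Phi_\beta\equiv C$, and letting $x\to-\infty$ gives $C=0$. Differentiating, $\int\phi'(x+\theta)\beta(d\theta)=0$ for all $x$.

The function $\phi'$ is integrable with positive integral, so its Fourier transform is nonzero near the origin. The transform of $\beta$ must vanish there. It is entire because $\beta$ has compact support, so $\beta=0$. ∎

Let $\nu'$ be a limit point of $\nu_{j_N}$, for any sequence of cells $j_N$. Subtracting two instances of Eq. (11) gives $K\Phi_{\nu'-\nu}(h)\to0$ along the corresponding subsequence. Lemma B gives $\nu'=\nu$. Thus $\nu_j\to\nu$ uniformly in $j$.

### A.3. Consequences of equilibrium

Define $g_j(\theta)=\langle y_j-\rho,\,K\phi(h+\theta)\rangle$. These functions are analytic and uniformly bounded on a strip, and hence uniformly Lipschitz on the real line. Since $g_j(\theta_k)=F_{jk}-\langle y_j-\rho,\xi_k\rangle$, Eqs. (2) and (7) give

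$$\int|g_j|\,d\nu_j\le\sum_kw_{jk}|F_{jk}|+\Big(\Lambda\sum_kw_{jk}^2\Big)^{1/2}\|y_j-\rho\|\to0$$

uniformly in $j$. We may replace $\nu_j$ by $\nu$ and then average over $j$. By Montel's theorem, along a further subsequence the average

$$\bar g(\theta)=\langle\bar y_e-\rho,\,K\phi(h+\theta)\rangle$$

converges locally uniformly to an analytic function $g$. It follows that

$$g=0\quad\text{on the support of }\nu.\tag{13}$$

*Part 3.* If it failed, $\bar y_e$ would converge to a constant along a subsequence. By Eq. (12) and Lemma B, this constant is zero. Then $g(\theta)=-\rho\int\phi(x+\theta)P(dx)$. This is negative everywhere, since the assumptions on $\phi$ make it strictly positive. Because $\nu\ne0$, this contradicts Eq. (13).

*Part 1.* By Eq. (13) and analyticity, it suffices to show that $g\not\equiv0$. Suppose $g\equiv0$. Since $h$ is tight, $K\phi(h+\theta)\to\phi(\infty)$ in mean square as $\theta\to\infty$, uniformly in $N$. Hence $\langle\bar y_e-\rho,1\rangle\to0$. By Eq. (12),

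$$\langle\bar y_e-\rho,\,Q\bar y_e\rangle=\int\bar g\,d\beta_e+o(1)\to0.$$

Together these give $\langle\bar y_e-\rho,\,Q(\bar y_e-\rho)\rangle\to0$. By Eq. (10), $\bar y_e\to\rho$, which contradicts Part 3.

*Part 2.* Since $\mu$ has no atoms, the finite support of $\nu$ has closed neighborhoods of arbitrarily small $\mu$-measure. Each such neighborhood carries all but $o(1)$ of every $\nu_j$. Shrinking the neighborhoods sufficiently slowly with $N$ gives the required set of $o(n)$ interneurons. The Cauchy–Schwarz inequality on this set gives $n\min_j\sum_kw_{jk}^2\to\infty$.

Finally, $w_{jk}=O(1/n)$ is incompatible with Part 2. In that case Eq. (7) fails along every subsequence. ∎

### A.4. Consistency of the hypotheses

Conditions (A1)–(A4) and Eq. (7) can hold together. Take equal synaptic time constants, a point $\theta_0$ in the support of $\mu$, and a small sinusoid $h$ with uniformly random phase. Define $R$ and $v$ by

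$$w_{ex}R+w_{ee}v=C\phi(h+\theta_0),\qquad w_{ix}R+w_{ie}v=w_{ii}\Phi_\mu(h),$$

choosing $C>0$ so that both are positive near $h=0$. Given $h$, let the cells be independent Poisson processes with rates $v$ and $\phi(h+\theta_k)$. Spread the total weight $C$ evenly over the $\lfloor\sqrt n\rfloor$ interneurons closest to $\theta_0$. All the conditions then hold with

$$\rho=\frac{\langle Kv,\,K\phi(h+\theta_0)\rangle}{\mathbb E\,\phi(h+\theta_0)}.$$

## Appendix B: Proof of Theorem 3

We take $n$ large enough that $\tilde a\ge0$.

### B.1. Construction of the equilibrium

For $c<\max_ks_k$, define

$$Z=\langle(s-c)_+\rangle_r,\qquad q=\frac{\langle s(s-c)_+\rangle_r}{Z},\qquad V=\frac{\langle(s-c)_+^2\rangle_r}{Z^2}=\frac{q-c}{Z}.$$

We have $c<q\le s_+$. Chebyshev's association inequality gives $q\ge1$, so $\Delta_q\ge b-a$. Also $V\le\max_k(n\bar r/r_k)$.

We look for an equilibrium $f=M(s-c)_+/Z$, for which $G=qM$. Parametrize $M$ by $\omega=\Delta_q/\Delta>0$, and put

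$$\kappa=\frac{\Delta_\Theta}{\Delta_q},\qquad T=\varepsilon^2q^2,\qquad \omega_0=\frac{1+T\kappa}{1+T\kappa^2}.$$

Equation (4) becomes

$$M=\frac{\Delta_q+\tilde a\omega}{bq\,\omega},\qquad U_0=\frac{\omega-1}{bq},\qquad U_1=\frac{\varepsilon(\kappa\omega-1)}b,\qquad H_1=\varepsilon\kappa\omega,\tag{14}$$

and consequently

$$U_0+q\Gamma=\frac{1+T\kappa^2}{bq}\,\omega(\omega-\omega_0).\tag{15}$$

We will solve the two equations

$$\text{(i)}\quad U_0+q\Gamma=\delta MV,\qquad\qquad\text{(ii)}\quad\Gamma Z=\delta M.$$

By Eqs. (14) and (15), equation (i) is equivalent to

$$\frac{(1+T\kappa^2)\,\omega^2(\omega-\omega_0)}{\Delta_q+\tilde a\omega}=\delta V.$$

The left side increases strictly from $0$ to $\infty$ on $[\omega_0,\infty)$. There is thus a unique root $\omega>\omega_0$, continuous in $(q,V)$. Since $\kappa$ and $\omega_0$ are bounded above and away from zero,

$$0<\omega-\omega_0\le C\delta V,\tag{16}$$

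with $C$ independent of $n$ and $c$.

Now fix $n$ and vary $c$. As $c\uparrow\max_ks_k$, we have $Z\to0$, while $\omega$ stays bounded above and away from zero. Hence $\Gamma Z<\delta M$ near this end.

As $c\to-\infty$, we have $Z\to\infty$ and $q,V\to1$, so $\kappa$ tends to a limit greater than one. The limit of $\Gamma$ is positive. If the limit of $\omega$ is at least one, this follows from Eq. (14). Otherwise $U_0<0$, and it follows from (i). Hence $\Gamma Z>\delta M$ near this end, and some $c$ solves (ii).

Equations (i) and (ii) give $\Gamma>0$ and $U_0=-c\Gamma$. The resulting weights $f^*$ satisfy

$$\psi_k^*=\Gamma\,[(s_k-c)-(s_k-c)_+]\le0,\qquad f_k^*\psi_k^*=0.\tag{17}$$

### B.2. Asymptotics

All quantities in this subsection are evaluated at $f^*$.

We first show that $\omega-\omega_0\to0$. Pass to a subsequence along which $c$ converges in $[-\infty,s_+]$. If the limit is below $s_+$, then $V$ is bounded and Eq. (16) applies. If the limit is $s_+$, then $q-c\to0$. Since $\Gamma=O(\omega^2)$ and $U_0+q\Gamma=(q-c)\Gamma$, Eq. (15) gives $1-\omega_0/\omega\to0$, as required.

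It follows that $\omega$, $M$, $\Delta$ and $H_1$ are bounded above and away from zero, and that

$$\delta\langle f^{*2}\rangle_r=M(q-c)\Gamma\asymp\omega-\omega_0\to0.\tag{18}$$

Evaluating Eq. (14) at $\omega_0$, and using $\kappa-1=b(\Theta-q)/\Delta_q$, gives

$$\Gamma=\frac{\varepsilon^2\kappa(\Theta-q)}{\Delta_q(1+T\kappa^2)}+O(\omega-\omega_0),\qquad U_1=\frac{\varepsilon(\Theta-q)}{\Delta_q(1+T\kappa^2)}+O(\omega-\omega_0).\tag{19}$$

Because $\Gamma>0$, every limit point of $q$ is at most $\Theta$. If a limit point is less than $\Theta$, then $Z=\delta M/\Gamma\to0$ along that subsequence, which forces $c,q\to s_+$. Therefore

$$q\to\min(\Theta,s_+).$$

Let $q_\pi(c)$ be the ratio $q$ computed with the limiting law $\pi$. Its derivative is

$$q_\pi'(c)=\frac{\pi(s>c)^2\operatorname{Var}_\pi(s\mid s>c)}{\big(\int(s-c)_+\,d\pi\big)^2}>0.$$

Thus $q_\pi$ increases from $1$ to $s_+$ on $(-\infty,s_+)$.

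*The case $s_+>\Theta$.* Here $c\to c_*=q_\pi^{-1}(\Theta)$, which is Eq. (8). Hence $m\asymp n$ and $Z\asymp1$. Also $\kappa,\omega,M\to1$ and $G\to\Theta$. Equation (ii) gives $\Gamma\asymp\delta$, and so

$$U_1=\frac{\Gamma-bc^2\Gamma^2}{H_1}\asymp\delta.$$

*The cases $s_+\le\Theta$.* Here $\ell=s_+-c\to0$. Our assumption on the distribution of the $s_k$ gives $Z=O(\ell^2+\ell n^{-1/2})$. On the other hand, $\Gamma$ is bounded, so $nZ=n\delta M/\Gamma\to\infty$. Thus $\ell\sqrt n\to\infty$, and each third of $[c,s_+]$ has rate-weighted mass of order $\ell$. It follows that

$$m\asymp n\ell,\qquad Z\asymp\ell^2,\qquad q-c\asymp\ell,\qquad s_+-q\asymp\ell.$$

If $s_+<\Theta$, Eq. (19) gives $\Gamma\asymp1$ and Eq. (9). Equation (ii) then gives $\ell\asymp\delta^{1/2}$.

If $s_+=\Theta$, Eq. (18) gives $\omega-\omega_0=O(\ell\,\Gamma)$. Equation (19) then yields $\Gamma\asymp U_1\asymp\ell$, and (ii) gives $\ell\asymp\delta^{1/3}$. This proves the table.

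### B.3. Global convergence

Stars now denote values at $f^*$, and primes denote differences from those values. Subtracting Eq. (3) at $f^*$ from Eq. (3) at $f$, and using $H'=bU'$, gives two identities:

$$M'+G'H=-\Delta^*U',\qquad M'+G'H^*=-\Delta\,U'.\tag{20}$$

Consider

$$L(f)=\frac1{n\bar r}\sum_k\big(f_k-f_k^*\log f_k\big).$$

It is bounded below, and its sublevel sets are bounded. By Eq. (5) and the first identity,

$$\begin{aligned}
\dot L&=\langle U,\,M'+G'H\rangle-\delta\langle f'f\rangle_r\\
&=-\Delta^*\|U'\|^2-\Delta^*\langle U^*,U'\rangle-\delta\langle f'^2\rangle_r-\delta\langle f'f^*\rangle_r .
\end{aligned}$$

By the second identity and Eq. (17),

$$-\Delta\langle U^*,U'\rangle=\langle f'\psi^*\rangle_r+\delta\langle f'f^*\rangle_r\le\delta\langle f'f^*\rangle_r .$$

Put $\chi=\Delta^*/\Delta-1=-bG'/\Delta$. The coefficient of $z$ in the second identity gives $U_1'=\chi H_1^*/b$. Therefore

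$$\begin{aligned}
\dot L&\le-\frac{\Delta^*H_1^{*2}}{b^2}\chi^2-\delta\langle f'^2\rangle_r+\chi\,\delta\langle f'f^*\rangle_r\\
&\le-\Big(\frac{\Delta^*H_1^{*2}}{b^2}-\frac\delta2\langle f^{*2}\rangle_r\Big)\chi^2-\frac\delta2\langle f'^2\rangle_r .
\end{aligned}$$

The bracket depends only on $f^*$, and it is positive for large $n$ by Eq. (18). Thus $\dot L\le-\frac\delta2\langle f'^2\rangle_r$, and $f$ stays bounded, as long as $\Delta>0$.

It remains to keep $\Delta$ away from zero. By Eq. (4) and the inequality $U_0+bs_kU_0^2\ge-1/(4bs_k)$,

$$\psi_k\ge-\frac1{4bs_k}+\frac{s_k\varepsilon^2\Delta_\Theta(\Delta_\Theta-\Delta)}{b\Delta^2}-\delta f_k .$$

For bounded $f$ and sufficiently small $\Delta$, every $\psi_k$ is positive, so $\Delta$ increases. The solution therefore exists for all time and has bounded velocity. The function $\langle f'^2\rangle_r$ is integrable in time and uniformly continuous, so it tends to zero. Hence $f\to f^*$. ∎

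### B.4. Sharpness of Theorem 1

At $f^*$, the modulation of interneuron $k$ in the sense of Section III.1 is $s_kH_1/(1+s_kH_0)$. The denominator equals $1+s_k(\omega-1)/q$. It is bounded away from zero for large $n$, because either $\omega\to1$ or $q\to s_+$. Theorem 1 therefore applies with $A$, $\Lambda$ and $r_{\min}$ of order one, and with $B=O(\sqrt n)=o(m)$.

The residual variance of an excitatory cell is

$$\operatorname{Var}(\xi_j)=\rho^2\big[\lambda\delta\langle f^{*2}\rangle_r+\operatorname{Var}\zeta_j\big].$$

By Eq. (18) and $\lambda\asymp n\delta$, the first term has order $n\delta^2$, $n\delta^{5/3}$ and $n\delta^{3/2}$ in the decorrelated, critical and condensed phases, respectively. In each phase this is the order of $m^3U_1^2/n^2$.

For $\lambda\asymp\sqrt n$ the three orders are $1$, $n^{1/6}$ and $n^{1/4}$, so the bounded noise $\zeta_j$ does not change them. For $\lambda\asymp n^{1/3}$ in the condensed phase, $\delta\asymp n^{-2/3}$. The residual variance is then bounded, the shared variance is of order one, and $m\asymp n^{2/3}$.
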